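# On the Spontaneous Breaking of Parity by an Alignment Source in the Double Well Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** To probe the breaking of $U(N)$ in two-cut matrix models, Franchini introduced a source of strength $J$ that aligns the upper and lower halves of the spectrum with two fixed subspaces. We ask whether the two halves remain in separate wells once this source is on. They do not. For every confining polynomial potential and every $J>0$, the large $N$ spectrum has no gap at its median. For the potential $x^4/4-tx^2/2$ the source preserves parity, yet parity breaks spontaneously whenever $t>t_c(J)$. The curve $t_c$ is explicit, lies below the two-cut threshold $t=2$, and tends to $3/2$ as $J\to\infty$. For small $J$ we prove that it is the exact phase boundary of the double well, with order parameter exponent $1/2$. At any fixed $J>0$, the fillings of the wells tend to $7/16$ and $9/16$ as $t\to\infty$.

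---

An external source is the usual test for spontaneous symmetry breaking, and it is expected to select one of the vacua that the system already has. In a matrix model this expectation needs checking, because a source designed to rotate the eigenvectors also exerts a force on the eigenvalues.

Let $M=U^\dagger\Lambda U$ be Hermitian, of even size $N$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Let $T=\mathrm{diag}(-1,\dots,-1,1,\dots,1)$ be traceless, and let $S$ be a fixed unitary conjugate of $T$. Franchini [1] proposed the ensemble

$$P(M)\propto \exp\big\{-N\,\mathrm{Tr}\,V(M)-NJ\,\mathrm{Tr}(\Lambda T-MS)\big\},\qquad J>0. \tag{1}$$

The last trace is nonnegative, and vanishes when the eigenvectors of $M$ are aligned with $S$. The analysis of [1] places $N/2$ eigenvalues in each well of a double well potential. It then argues that the gap between the wells suppresses the terms that would restore $U(N)$.

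We ask which spectrum (1) actually selects. For even $V$ there is no evident reason to doubt equal filling. The ensemble is invariant under *parity*, the map $M\to-M$ followed by an exchange of the two eigenspaces of $S$. We show that the source nevertheless causes parity to break.

To our knowledge this question has not been considered, and the closest solved models behave differently. At $J=0$, asymmetric solutions of the double well were studied in [2], but the equilibrium measure is unique and even, and the filling fluctuates by only $O(1)$ eigenvalues [3]. With the linear source $\mathrm{Tr}\,MS$ alone, an even polynomial potential again has a unique, even limit [4].

The term $\mathrm{Tr}\,\Lambda T$ is a truncated linear statistic in the sense of Grabsch, Majumdar and Texier [5]. By Coulomb gas methods they found that such a term produces a gap or a logarithmic peak, according to its sign. The peak in Theorem 1 is that phenomenon. What is new here is the loss of uniqueness, with its critical line, exponent and limiting fillings.

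## I. General Considerations

Let $V$ be a polynomial of even degree at least two, with positive leading coefficient. Define

$$I_N=N^{-2}\ln\int e^{NJ\,\mathrm{Tr}\,\Lambda USU^\dagger}dU .$$

For bounded spectra whose empirical measures tend to $\mu$, this has a limit $I(\mu)$ [6]. Since $I_N$ is $J$-Lipschitz in the Wasserstein distance $W_1$, the convergence extends to all measures with a first moment, uniformly on $W_1$-compact sets.

At $J=0$ the empirical measure satisfies a large deviation principle at speed $N^2$ [7, Theorem 2.6.1]. The growth of $V$ makes it valid in $W_1$. By Varadhan's lemma, (1) satisfies one with the good rate function $\mathcal F-\min\mathcal F$, where

$$\mathcal F(\mu)=\int V d\mu-\iint\ln|x-y|\,d\mu\, d\mu+K(\mu), \tag{2}$$

$$K=JD-I,\qquad D(\mu)=\min_m\int|x-m|\,d\mu .$$

We call the minimizers of $\mathcal F$ *states*. They form a nonempty compact set. The empirical measure leaves any neighborhood of this set with probability at most $e^{-\delta N^2}$, for some $\delta>0$ and large $N$.

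The minimum defining $D$ is attained at the medians of $\mu$. Thus $D$ is concave, and it has a kink whenever the median lies in a gap. Moving a small mass across such a gap lowers $D$ at first order, in either direction. The first theorem says that the other terms cannot compensate.

**Theorem 1.** *For every such $V$ and every $J>0$, each state has a unique median $m$, and its density tends to $+\infty$ on both sides of $m$. In particular, for every $g>0$ there is $\delta>0$ such that*

$$\Pr(\lambda_{N/2+1}-\lambda_{N/2}\ge g)\le e^{-\delta N^2}\quad\text{for large }N.$$

## II. Parity breaking in a double well model

From now on $V(x)=x^4/4-tx^2/2$, which at $J=0$ has two cuts exactly when $t>2$. Theorem 1 leaves the system two options. It can stay symmetric by holding some eigenvalues on top of the barrier, or it can move the median to one side.

*Critical line:* For $0<\theta<\pi/2$ set

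$$r=\Big(1+2\cos^2\theta+\frac{\sin\theta\cos\theta}{\theta}\Big)^{-1/2},\qquad J=\frac{\pi\cos\theta}{2\theta}\,r^{3/2},\qquad t_c=r\,(2+\cos^2\theta). \tag{3}$$

Each $J>0$ corresponds to exactly one $\theta$, as shown in the Methods. Since $(2+\cos^2\theta)^2<4(1+2\cos^2\theta)$, we have $t_c(J)<2$. Moreover $t_c=2-2J/\pi+O(J^2)$ at small $J$, and $t_c\to3/2$ as $J\to\infty$.

**Theorem 2.** *If $J>0$ and $t>t_c(J)$, every state has nonzero median, so no state is even. In particular, this holds for all $t\ge2$ and all $J>0$.*

By compactness and Theorem 1, the numbers of positive and negative eigenvalues then differ by at least $\delta N$, outside an event of probability $e^{-\delta N^2}$. Each sign of the imbalance has limiting probability $1/2$.

*Critical exponent:* For a weak source the converse also holds.

**Theorem 3.** *There is $J_0>0$ such that the following holds for $0<J<J_0$. If $0\le t\le t_c(J)$, the state is unique and even. If $t_c(J)<t\le2$, there are exactly two states. They are mirror images, with medians $\pm m$, and*

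$$m\sim C_J\,(t-t_c(J))^{1/2}\quad\text{as }t\downarrow t_c(J),\qquad \lim_{J\to0}C_J=\sqrt{3/2}.$$

*Deep wells:* Far from the transition, the imbalance no longer depends on $J$.

**Theorem 4.** *Fix $J>0$. As $t\to\infty$, uniformly over all states,*

$$\min\{\mu(\mathbb R_-),\mu(\mathbb R_+)\}\longrightarrow 7/16 .$$

This fraction has a simple interpretation. If one well holds $qN\le N/2$ eigenvalues, the Coulomb energy is $(1-2q)^2\ln\sqrt t$. Confining their eigenvectors to one eigenspace of $S$ pins $qN\cdot N/2$ complex angles, at a cost $(q/2)\ln\sqrt t$. The sum is smallest at $q=7/16$.

## III. Discussion & Conclusions

The expansion in [1] starts from $N/2$ eigenvalues on each side of a gap. Under (1) that configuration has probability at most $e^{-\delta N^2}$, however small the fixed $J>0$ is. The numerical experiment of [1], which perturbs a matrix with the $J=0$ spectrum, is not affected.

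At fixed $t$ the states return to the $J=0$ equilibrium measure as $J\to0$. Theorem 4 therefore shows that the limits of weak source and deep wells do not commute.

For $J\ge J_0$ we have proved only one side of the phase diagram. We expect (3) to be the boundary for every $J$, but we have not excluded a first order transition at a smaller $t$.

## Appendix: Methods

Throughout, $G(z)=\int d\mu(y)/(z-y)$, and superscripts $\pm$ denote boundary values at $x\pm i0$.

### A. Methods: The angular integral

This subsection supplies tools, following the Schwinger–Dyson approach of Brézin and Gross to external field integrals [8].

Give $\hat S=USU^\dagger$ the weight $e^{NJ\mathrm{Tr}\Lambda\hat S}$, and put $\sigma_i=\langle\hat S_{ii}\rangle$. Then $\partial_iI_N=J\sigma_i/N$ and $\sum_i\sigma_i=0$. Haar invariance under $\delta\hat S=[E_{ij},\hat S]$, applied to $\hat S_{ij}$, gives

$$NJ(\lambda_i-\lambda_j)\langle|\hat S_{ij}|^2\rangle=\sigma_i-\sigma_j .$$

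Since $\hat S^2=1$,

$$\sigma_i^2+\frac{\partial_i\sigma_i}{NJ}+\frac1{NJ}\sum_{j\ne i}\frac{\sigma_i-\sigma_j}{\lambda_i-\lambda_j}=1, \tag{4}$$

and every term is nonnegative. If the spectrum has diameter at most $\ell$, then (4) gives $1-\sigma_i^2\ge|\sigma_i|/(J\ell)$. Hence there is $\gamma>0$ such that, for measures on an interval of length $\ell$,

$$|I(\mu)-I(\nu)|\le(1-\gamma)\,J\,W_1(\mu,\nu). \tag{5}$$

For $\zeta=\alpha+ic$ with $c>0$, write $x=\alpha+c\sinh u$, $y=\alpha+c\sinh u'$ and $R(x)=\sqrt{(x-\alpha)^2+c^2}$. Consider the equations

$$A:=\int\frac{d\mu}{R}=2J,\qquad B:=\int\frac{x-\alpha}{R}\,d\mu=0, \tag{6}$$

and the function

$$\Psi(\mu,\zeta)=J\!\int\! R\,d\mu-\frac12\iint\ln\cosh\frac{u+u'}2\,d\mu\, d\mu-\frac{J^2c^2}2-\frac{\ln (2Jc)}4-\frac38 .$$

**Lemma.** *Let $\mu$ have compact support.*

1. *Equations (6) have at most one solution, and it persists smoothly under small changes of $\mu$. It exists if $\mu$ has a unique median $m$ and $\int d\mu/|x-m|=\infty$.*
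2. *If $\zeta$ solves (6), then $I(\mu)=\Psi(\mu,\zeta)$.*
3. *With the same $\zeta$, $I(\mu_\epsilon)=\Psi(\mu_\epsilon,\zeta)+O(\epsilon^3)$ whenever the $\mu_\epsilon$ have uniformly bounded supports and $W_1(\mu_\epsilon,\mu)=O(\epsilon)$.*

*Proof.* Solutions of (6) are stationary points of $\int R\,d\mu-Jc^2$, which is strictly convex in $\alpha$ and strictly concave in $c^2$. This gives uniqueness and a nonzero Jacobian. For each $c$, the equation $B=0$ determines $\alpha(c)$. Under the stated hypothesis $\alpha(c)\to m$ as $c\to0$, so $A\to\infty$ by Fatou's lemma. Since $A\le1/c$, a solution exists.

We next differentiate $\Psi$, using

$$\tanh\frac{u+u'}2=\frac{x+y-2\alpha}{R(x)+R(y)}=\frac{R(x)-R(y)}{x-y}.$$

The result is

$$\partial_\alpha\Psi=(A/2-J)B,\qquad \partial_c\Psi=\frac{B^2}{4c}-c\,(A/2-J)^2 .$$

Both vanish to second order at a solution of (6), so part 3 follows from parts 1 and 2. At a solution we also find $\partial_x\,\delta\Psi/\delta\mu=J\sigma$, where

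$$J\sigma(x)=\frac12\int\tanh\frac{u+u'}2\,\frac{d\mu(y)}{R(y)}=\frac{R\tilde G-G}2,\qquad \tilde G(z)=\int\frac{d\mu(y)}{(z-y)R(y)} . \tag{7}$$

By continuity, it suffices to prove part 2 when $\mu$ has a smooth positive density $\rho$ on an interval $[x_-,x_+]$. Then (6) is solvable for all $J$. Changing $J$ amounts to dilating $\mu$, so $d\Psi/dJ=\int x\sigma\,d\mu$, and $\Psi\to0$ as $J\to0$. On the other hand, $\partial_JI_N=N^{-1}\sum\lambda_i\sigma_i$ is bounded. We sample the $\lambda_i$ independently from $\mu$, and show that this sum tends in probability to $\int x\sigma\,d\mu$. Integrating its expectation in $J$ then proves part 2.

Since $\partial_i\sigma_i\ge0$ and $|\sigma_i|\le1$, we have $\mathbb E\,\partial_i\sigma_i\le2\sup\rho$. The second term of (4) is therefore negligible.

Order the sample, and call $i$ good if $|\lambda_i-\lambda_j|\ge\eta|i-j|/N$ for all $j$. By a union bound, the expected fraction of bad indices is at most $\sum_{n\ge1}(2e\eta\sup\rho)^n=O(\eta)$. Now average over $i$ the terms of (4) with $|i-j|\le\delta N$. Bad indices contribute at most their fraction. Good indices contribute at most $4\delta/(J\eta)$, because $\sum_i(\sigma_{i+n}-\sigma_i)\le2n$. Letting $\delta\to0$ and then $\eta\to0$ shows that nothing concentrates on the diagonal.

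By Helly's theorem, the monotone profiles $(\sigma_i)$ have subsequential limits. Each limit $\hat\sigma$ is bounded and satisfies

$$J\hat\sigma(x)^2+\int\frac{\hat\sigma(x)-\hat\sigma(y)}{x-y}\,d\mu(y)=J\ \text{ a.e.},\qquad\int\hat\sigma\,d\mu=0. \tag{8}$$

The function $\sigma$ also solves (8). Indeed, $R^2\tilde G^2-G^2-4J\int\sigma\,d\mu/(z-y)$ is analytic off the support. Near the support it equals $4J$ times the left side of (8), evaluated on $\sigma$, so it is entire. By (6), $R^2\tilde G^2=4J^2+O(z^{-2})$, which gives both identities.

Uniqueness follows by Carleman's factorization [9]. Let $\Gamma(z)=\int(\hat\sigma-\sigma)\,d\mu/(z-y)$, which is $O(z^{-2})$. Subtracting the two equations gives

$$\Gamma^\pm=\big(J\hat\sigma+J\sigma+G^\pm\big)(\hat\sigma-\sigma).$$

Let $-\pi\vartheta$ be the argument of $J\hat\sigma+J\sigma+G^+$. On compact subsets of $(x_-,x_+)$, the function $\vartheta$ stays in a compact subset of $(0,1)$. Hence

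$$Y(z)=\Gamma(z)\exp\Big(-\int_{x_-}^{x_+}\frac{\vartheta(y)\,dy}{z-y}\Big)$$

has real boundary values. Locally the exponential lies in a Hardy space $H^p$ with $p>1$, and $\Gamma$ lies in $H^{p}$ for every finite $p$. So $Y$ is locally $H^1$, and continues across $(x_-,x_+)$ by reflection.

The exponential is a Herglotz function and $\Gamma$ grows at most logarithmically, so $x_\pm$ are at worst simple poles. The exponential is at most $1$ for real $z>x_+$, so $x_+$ is regular. As $Y=O(z^{-2})$, it vanishes identically, and $\hat\sigma=\sigma$. ∎

### B. Methods: The median

*Proof of Theorem 1.* Let $\mu$ be a state, and put $\Phi(x)=V(x)-2\int\ln|x-y|\,d\mu(y)$. Move a small mass from a neighborhood of $x\in\operatorname{supp}\mu$ to a uniform distribution near $x'$, and shrink both neighborhoods. Minimality and lower semicontinuity give $\Phi(x)\le\Phi(x')+2J|x-x'|$. Hence $\Phi$ is finite and the support is compact.

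If $x'=m$ is a median, (5) improves this to

$$\Phi(x)\le\Phi(m)-\gamma J|x-m|,\qquad x\in\operatorname{supp}\mu . \tag{9}$$

If the medians filled an interval, applying (9) to its two endpoints in both orders would give a contradiction. So $m$ is unique. Since $\mu$ has no atoms, its support accumulates at $m$ from both sides.

Suppose that $\int d\mu/|y-m|<\infty$. The inequality $\ln|1+s|\le s+2|s|\mathbf 1_{|s|>1}$ then gives $\Phi(m+\epsilon)\ge\Phi(m)+\beta\epsilon-o(|\epsilon|)$ for some $\beta$. This contradicts (9) on the side where $\beta\epsilon\ge0$.

The Lemma therefore applies. The state $\mu$ also minimizes (2) with $D$ replaced by $\int|x-m|\,d\mu$. By the first variation, $\mu$ is the equilibrium measure of a potential $W$ with

$$W'=V'+J\operatorname{sgn}(x-m)-J\sigma . \tag{10}$$

That is, $\Phi_W=W-2\int\ln|\cdot-y|\,d\mu(y)$ attains its minimum throughout the support.

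As in [10], the loop equation $G^2=\int W'd\mu/(z-y)$ gives $(G-W'/2)^2=-\Xi$ near any real $x\ne m$, where

$$\Xi(x)=\int\frac{W'(x)-W'(y)}{x-y}\,d\mu(y)-\frac{W'(x)^2}4 .$$

This function is analytic on each side of $m$, and the density is $\rho=\pi^{-1}\sqrt{\max(\Xi,0)}$. Near $m$ we have $\Xi(x)=2J\int d\mu(y)/|x-y|+O(1)$, with the integral taken over the side opposite to $x$. This diverges on at least one side. The density is then bounded below on that side, so $\Xi$ diverges on the other side too. ∎

### C. Methods: Instability of the symmetric configuration

*Proof of Theorem 2.* We assume that a state $\mu$ has median $0$, and deduce that $t\le t_c(J)$. By the Lemma, second variations at fixed $m$ are governed by

$$Q(\nu)=\iint k\,d\nu\,d\nu,\qquad k(x,y)=-2\ln|x-y|+\ln\cosh\frac{u+u'}2 .$$

**Step 1: the state is even.** Up to a constant,

$$k=-2\ln\Big|\sinh\frac{u-u'}2\Big|-\ln\cosh\frac{u+u'}2 .$$

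For $\nu\neq0$ of zero mass and finite energy, a Fourier transform in $u$ gives

$$Q(\nu)=\int\frac{2\cosh(\pi p)\,|\hat\nu(p)|^2+\mathrm{Re}\,\big(\hat\nu(p)^2\big)}{2p\sinh\pi p}\,dp>0 .$$

On the segment joining $\mu$ to its mirror image, the median stays at $0$, the Lemma applies, and $D$ is linear. So $\mathcal F$ is strictly convex there, and the two endpoints must coincide. In particular $\alpha=0$.

**Step 2: the support is an interval.** Put

$$C(x,y)=\partial_x\partial_y\ln\cosh\frac{u+u'}2=\frac1{4R(x)R(y)\cosh^2\frac{u+u'}2}.$$

By (7), $J\sigma'(x)=\int C(x,y)\,d\mu(y)$. Direct computation gives

$$(x-y)^2C=\frac{\cosh(u-u')-1}{2\cosh u\cosh u'}<1,\qquad C(x,y)+C(x,-y)=\frac{1+c^2/(R(x)R(y))}{(R(x)+R(y))^2}. \tag{11}$$

Suppose that $(x_1,x_2)$ is a gap, with $0<x_1<x_2$. Split $\mu=\mu_{\rm in}+\mu_{\rm out}$, with $\mu_{\rm in}$ the restriction to $[-x_1,x_1]$, and set

$$g(x)=V''(x)+\int\Big[\frac2{(x-y)^2}-C(x,y)\Big]d\mu_{\rm out}(y).$$

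This function is even. By the second formula in (11), it increases on $[0,x_2)$. By the first, $g<\Phi_W''$ in the gap. Since $\Phi_W$ is minimal at both ends of the gap, $\Phi_W''\le0$ somewhere inside. Therefore $g<0$ on $[-x_1,x_1]$.

Now translate $\mu_{\rm in}$ by $\epsilon$. Taking $m=\epsilon$ in the definition of $D$ shows that $D$ does not increase, because $\mu_{\rm out}$ is even. The rest of $\mathcal F$ changes by $\frac12\epsilon^2\int g\,d\mu_{\rm in}+O(\epsilon^3)$, which is negative. This contradicts minimality, so the support is an interval $[-b,b]$.

**Step 3: explicit solution.** Take three copies of the $z$-plane. Glue sheets 0 and 1 crosswise along $[-b,b]$, and sheets 1 and 2 along $\pm i[c,\infty)$. The same surface occurs for the Gaussian model with a linear source [11]. It has four simple branch points, so its genus is zero.

Choose the coordinate $w$ with $z=w+O(1/w)$ at infinity on sheet 0. The symmetries $z\to-z$ and $z\to\bar z$ lift to the same maps of $w$. Hence

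$$z=\frac{w(w^2+v^2)}{w^2-a^2},\qquad a=\sqrt r\cos\theta,\quad v=\sqrt r\sin\theta,$$

for some $r>0$ and $0<\theta<\pi/2$, not yet related by (3). Here $w=\pm iv$ are the points $0\pm i0$ of sheet 0, and $w=a$ is the point at infinity in the right half of sheet 1.

Define $\xi$ on sheets 0, 1 and 2 respectively by

$$V'-G+J\operatorname{sgn}\mathrm{Re}\,z,\qquad \tfrac12(G+R\tilde G)=G+J\sigma,\qquad\tfrac12(G-R\tilde G)=-J\sigma .$$

These expressions match across $[-b,b]$ because $G^++G^-=W'$. They match across the rays because $R$ changes sign there. The only remaining discontinuity is a jump $2J$ across $\{w\in i\mathbb R:|w|>v\}$. The function $L\arctan(w/v)$, with $L=2J/\pi$, has the same jump.

The difference has removable singularities at $\pm iv$, since finite energy makes $G$ locally square integrable in the plane. It is therefore entire, and its growth on sheet 0 fixes it:

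$$\xi=\Pi(w)+L\arctan\frac wv,\qquad \Pi(w)=w(w^2+v^2)+\kappa w,\qquad\kappa=2r+a^2-t .$$

At $w=a$, equations (6) give $\xi=J+1/(2z)+O(z^{-2})$. Equivalently,

$$a(r+\kappa)=L\theta,\qquad r(2a^2+r+\kappa)+Lv=1. \tag{12}$$

**Step 4: minimality forces $\kappa\ge0$.** Let $\Pi_j(z)$ be the value of $\Pi$ on sheet $j$, and let $\psi=\pi^{-1}\mathrm{Im}\,\Pi_0^+$. Comparing jumps and behavior at infinity gives

$$V'-\Pi_0=\Pi_1+\Pi_2=\int\frac{\psi(y)\,dy}{z-y},\qquad\frac{\Pi_1-\Pi_2}R=\int\frac{\psi(y)\,dy}{(z-y)R(y)} .$$

The matching condition $\Pi_0^+=\Pi_1^-$ now reads $V'=\mathrm{p.v.}\!\int\partial_yk\;\psi\,dy$. Since $\psi(\pm b)=0$, this is

$$\int k(x,y)\,\psi'(y)\,dy=-V'(x),\qquad|x|<b. \tag{13}$$

Let $h$ be smooth and compactly supported in $\{\rho>0\}$, a set that contains the origin. Form $(\rho+\epsilon h')dx$, translate it by $\epsilon$, and bound $D$ by taking $m=\epsilon$. Only the potential term feels the translation, and the first order terms vanish. Minimality gives

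$$\int V''\rho+2\int V'h'+Q(h')\ge0 .$$

The left side is continuous in $h\in H^{1/2}(\mathbb R)$. The density has finitely many zeros in $[-b,b]$, and points have zero $H^{1/2}$ capacity, so we may let $h\to\psi$. By (13), the left side becomes

$$\int V''(\rho-\psi)\,dx=\frac L{2\pi i}\oint V'(z(w))\,\frac{v\,dw}{w^2+v^2}=Lv\kappa . \tag{14}$$

Here we used $\rho-\psi=(L/\pi)\,\mathrm{Im}\arctan(w^+/v)$ and integrated by parts around the cut. The integrand is regular at $\pm iv$ because $V'(0)=0$. The contour was then sent to infinity, where $V'(z)=\Pi(w)+O(1/w)$. Thus $\kappa\ge0$.

**Step 5: $\kappa\ge0$ forces $t\le t_c$.** Put $\chi=1+\kappa/r$. Then (12) becomes

$$\chi=\frac{L\theta}{r^{3/2}\cos\theta},\qquad Z:=2r^2\cos^2\theta+L\sqrt r\Big(\frac\theta{\cos\theta}+\sin\theta\Big)=1,$$

and $t=r(3+\cos^2\theta-\chi)$. As $Z$ increases with $r$, these equations define $r(\theta)$ and $\chi(\theta)$ at fixed $J$. The function $\chi$ tends to $0$ as $\theta\to0$, and to $\infty$ as $\theta\to\pi/2$. Wherever $\chi\ge1$,

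$$\partial_\theta Z=r^2\Big[\chi\Big(\tan\theta+\frac{1+\cos^2\theta}\theta\Big)-2\sin2\theta\Big]>0,$$

because $\tan\theta+1/\theta>\tan\theta+\cot\theta\ge2$. At such points $r$ strictly decreases and $\chi$ strictly increases.

It follows that $\chi=1$ at exactly one angle $\theta_c$, and that $\{\chi\ge1\}=[\theta_c,\pi/2)$. At $\theta_c$ the equations reduce to (3). Both factors in $t=r(3+\cos^2\theta-\chi)$ decrease beyond $\theta_c$, so $t\le t_c(J)$. ∎

### D. Methods: Weak source

*Proof of Theorem 3.* We have $0\le K\le J\int|x|\,d\mu$. So, as $J\to0$, the states converge uniformly in $t\in[0,2]$ to

$$\rho_t(x)=\frac{x^2+2s_0-t}{2\pi}\sqrt{4s_0-x^2},\qquad s_0(3s_0-t)=1,\qquad 2s_0\ge t .$$

Their medians tend to $0$, and their supports stay bounded by the first inequality of Methods B. Dilate by $J$ and apply part 1 of the Lemma at $\delta_0$. This shows that $J\sigma=O(J^2)$ on any fixed complex disc, with analytic dependence on $(J,\mu)$ through $J=0$. Also $J\sigma'\le1/(4c^2)=O(J^2)$ on $\mathbb R$.

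We use Tricomi's one-cut formula [9]. Let $\omega$ be the arcsine law on $[x_0-2\sqrt s,\,x_0+2\sqrt s]$. Suppose that

$$\int W'd\omega=0,\qquad\int(y-x_0)W'd\omega=2, \tag{15}$$

and that

$$H(x)=\int\frac{W'(x)-W'(y)}{x-y}\,d\omega(y)$$

is positive on $\mathbb R\setminus\{m\}$. Then the equilibrium density of $W$ is $H(x)\sqrt{4s-(x-x_0)^2}/2\pi$.

At $J=0$ the Jacobian of (15) is $\mathrm{diag}(6s_0-t,\,12s_0-2t)$, which is invertible. So for the potential (10) there is a solution with $x_0$ and $s-s_0$ of order $J$. The jump of $W'$ at $m$ then gives

$$H(x)\ge\frac{x^2}2-C_1J+C_2J\ln\Big(1+\frac1{|x-m|}\Big),\qquad C_1,C_2>0 .$$

This is positive when $J$ and $m$ are small. Every state therefore has the one-cut form.

Now treat $m$ as a free parameter. Solve (7) and (15) for $(x_0,s,J\sigma)$, with the last unknown in the space of bounded analytic functions on a large disc. With $x=x_0+2\sqrt s\cos\phi$, the jump of $W'$ contributes the density

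$$\frac J{\pi^2}\ln\left|\frac{\sin\frac12(\phi+\phi_m)}{\sin\frac12(\phi-\phi_m)}\right| .$$

Its integrals against analytic functions, over either side of $m$, are analytic in the parameters. At $J=0$, equation (7) just sets the last unknown to zero. The implicit function theorem thus gives a locally unique analytic family $\mu_{t,J,m}$, which contains all states.

A state must satisfy $f:=\mu_{t,J,m}((-\infty,m])-\frac12=0$. The function $f$ is analytic and odd in $m$. At $J=0$ it equals $\int_0^m\rho_t$, so $f/m>0$ for $t<2$. Near $(t,m)=(2,0)$,

$$\pi f/m=\tfrac13m^2-\tfrac12(t-2)+\text{higher order terms}.$$

Hence for small $J$ the nonzero roots form a single curve $t=t_*(J)+(\frac23+o(1))m^2$, which is analytic and increasing in $m^2$. Theorem 2 gives $t_*\le t_c<2$.

It remains to identify $t_*$. At $t=t_*$ the only root is $m=0$, so the state is even and Methods C applies to it. Translate $\mu_{t,J,m}$ by $-m$, and let $\nu$ be the derivative of the result at $m=0$. It has zero mass, and at worst inverse square root singularities at $\pm b$.

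Differentiating the equilibrium condition shows that $V'+\int k\,d\nu$ is constant on $(-b,b)$. The variation of $\zeta$ drops out, because $\nabla_\zeta\Psi$ vanishes to second order. Pairing with $\psi'$ and using (13) gives $\int V'd\nu=\int V'\psi'$.

Finally, $\int W'd\mu=0$ and $\int\sigma\,d\mu=0$ give $\int V'd\mu_{t,J,m}=2Jf$. By (14),

$$0=2J\,\partial_mf|_{m=0}=\int V''\rho+\int V'\psi'=Lv\kappa .$$

So $\kappa=0$, and $t_*=t_c$ by Step 5. For $t\le t_c$ the only root is $m=0$. For $t_c<t\le2$, Theorem 2 excludes that root, and the mirror pair remains. ∎

### E. Methods: Deep wells

*Proof of Theorem 4.* Put $\tau=\sqrt t\ge1$ and $d(x)=\tau\,\big||x|-\tau\big|$. By parity we may assume $q=\mu(\mathbb R_-)\le\frac12$. Let $\nu_q=q\delta_{-\tau}+(1-q)\delta_\tau$. We have

$$V+t^2/4\ge d^2/4,\qquad|K(\mu)-K(\nu_q)|\le\frac{2J}\tau\int d(x)\,d\mu(x) .$$

Moreover, $|x-y|/[(1+d(x))(1+d(y))]$ is at most $1/\tau$ when $x$ and $y$ have the same sign, and at most $2\tau$ otherwise. These estimates give the lower bound in

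$$\inf_{\mu(\mathbb R_-)=q}\mathcal F=-\frac{t^2}4+(1-2q)^2\ln\tau+K(\nu_q)+O(1),$$

uniformly in $q$. Spreading each atom of $\nu_q$ uniformly over a length $1/\tau$ gives the upper bound.

For fixed $q<\frac12$ the Lemma applies to $\nu_q$. The equation $A=2J$ keeps $\zeta$ within $O(1)$ of an atom, and $B=0$ forces it to be the heavier one. Then

$$|\tau-\zeta|\to\frac{1-q}{2J},\qquad\frac{\tau-\alpha}{|\tau-\zeta|}\to\frac q{1-q}<1,$$

so $c$ has a positive limit. Consequently $u(\tau)=O(1)$, $u(-\tau)=-\ln\tau+O(1)$, and $D(\nu_q)-\int R\,d\nu_q=O(1)$. Part 2 of the Lemma gives

$$K(\nu_q)=\tfrac12\big[q^2+q(1-q)\big]\ln\tau+O(1)=\tfrac q2\ln\tau+O(1).$$

Since $I$ is $J$-Lipschitz, $K(\nu_q)$ is nondecreasing in $q\in[0,\frac12]$. Hence $K(\nu_q)/\ln\tau\ge q/2-o(1)$, uniformly on that interval. Comparison with $q=7/16$ shows that the filling of any state converges to the unique minimizer of $(1-2q)^2+q/2$, which is $7/16$. ∎

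## References

[1] F. Franchini, *On the spontaneous breaking of U(N) symmetry in invariant matrix models*, arXiv:1412.6523.

[2] R. C. Brower, N. Deo, S. Jain and C.-I Tan, *Symmetry breaking in the double-well Hermitian matrix models*, Nucl. Phys. B **405**, 166 (1993).

[3] G. Bonnet, F. David and B. Eynard, *Breakdown of universality in multi-cut matrix models*, J. Phys. A **33**, 6739 (2000).

[4] P. Bleher, S. Delvaux and A. B. J. Kuijlaars, *Random matrix model with external source and a constrained vector equilibrium problem*, Comm. Pure Appl. Math. **64**, 116 (2011).

[5] A. Grabsch, S. N. Majumdar and C. Texier, *Truncated linear statistics associated with the top eigenvalues of random matrices*, J. Stat. Phys. **167**, 234 (2017).

[6] A. Guionnet and O. Zeitouni, *Large deviations asymptotics for spherical integrals*, J. Funct. Anal. **188**, 461 (2002); addendum, **216**, 230 (2004).

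[7] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).

[8] E. Brézin and D. J. Gross, *The external field problem in the large N limit of QCD*, Phys. Lett. B **97**, 120 (1980).

[9] F. G. Tricomi, *Integral Equations* (Interscience, 1957), Chapter 4.

[10] P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, *New results on the equilibrium measure for logarithmic potentials in the presence of an external field*, J. Approx. Theory **95**, 388 (1998).

[11] A. I. Aptekarev, P. M. Bleher and A. B. J. Kuijlaars, *Large n limit of Gaussian random matrices with external source, Part II*, Comm. Math. Phys. **259**, 367 (2005).
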